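# Records and Relative Worst Order Analysis of List Accessing

Claude

*Autonomous unpublished manuscript*

**Abstract** Ehmsen, Kohrt, and Larsen showed that, under relative worst order analysis of static list accessing, Move-To-Front, Time-Stamp, and Frequency-Count are equally good, while Transpose is worse by a factor of at least $\ell/2$ on lists of length $\ell\ge 2$. We give a short proof that uses neither list factoring nor exchange arguments. The three good algorithms share one elementary property, and this property determines the cost of a worst ordering to within $\ell^2$. We also show that the factor $\ell/2$ is exact, and we shorten the proof that BIT and Randomized-Move-To-Front are incomparable. All results are stated in the full cost model, with additive constants that may depend on $\ell$.

## 1 Introduction

List accessing is one of the oldest online problems [10,12], and [4] gives a textbook treatment. Sections 2 and 3 contain the definitions used here.

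Competitive analysis ranks Move-To-Front (MTF) far above both Frequency-Count (FC) and Transpose (TRANS), although FC does well in experiments [3]. Relative worst order analysis [5,6] compares two algorithms on their respective worst orderings of the same requests. With this measure, Ehmsen, Kohrt, and Larsen [9] obtained a ranking closer to the experiments:

- MTF, FC, and Time-Stamp (TS) perform identically.
- TRANS is comparable to these three, and worse by a factor of at least $\ell/2$.

Their proof, which is also the one referred to in the survey [7], identifies a worst ordering for each of MTF, TS, and FC by a separate exchange argument. It then passes to lists of length two, using the pairwise property of the algorithms and a factoring lemma. TRANS is handled through phases, super phases, and a distinction by parity.

We avoid identifying worst orderings. If item $a$ is requested $n_a$ times in a sequence $I$, we compare every algorithm with the number

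$$M(I)=\sum_{a}\sum_{b}\min(n_a,n_b).$$

MTF, TS, and FC all keep $a$ in front of $b$ when the lead of $a$ over $b$, counted in requests, is at a record level. This one observation shows both that no ordering costs more than $M(I)+\ell^2$ and that some ordering costs at least $M(I)-\ell^2$. For TRANS, the same sum tells us how to build an expensive ordering, one pair of items at a time. The proofs use only the definitions of the algorithms.

For completeness, we also treat the remaining comparison in [9], that of BIT and Randomized-Move-To-Front (RMTF). There, one inequality replaces a long case analysis. We do not reprove the auxiliary lemmas of [9] on factoring and on exact worst orderings, since we have no use for them.

Several ingredients are old. Counting cost by pairs of items is due to Bentley and McGeoch [3]. Up to additive terms, their comparison with the best static list already gives the upper bound $M(I)$ for MTF and FC, and Albers [1] proved a bound of this kind for TS. Our rounds in Lemma 3 are modeled on the farthest-back orderings and phases of [9]. Alternating between two items is the standard way to defeat TRANS [3,12], and [9] also uses repeated requests to put the items in position first. What we add is the record property, its use for both bounds, and the allocation of requests to pairs in Lemma 4.

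For independent, identically distributed requests the ranking is quite different. See Coester [8], who shows that TRANS is then nearly optimal.

## 2 List Accessing

A list $\mathcal L=(a_1,\ldots,a_\ell)$ with $\ell\ge2$ is given. We use the *full cost model*, in which a request to the item in position $j$ costs $j$. Afterwards, that item may be moved forward for free. The model also allows paid transpositions, but none of the following algorithms makes any.

**MTF** moves the requested item to the front.

**FC** keeps the list sorted by non-increasing number of requests so far, moving the requested item forward as little as possible.

**TS** [1], on a request to $a$, considers the items in front of $a$ that have been requested at most once since the previous request to $a$. It moves $a$ to just in front of the foremost of these. If there are none, or if $a$ has not been requested before, the list is unchanged.

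**TRANS** moves the requested item one position forward, unless it is first.

**BIT** [11] gives each item an independent, uniformly random initial bit. A request flips the bit of its item, and moves the item to the front if the new value is one.

**RMTF** tosses a fresh fair coin at each request to decide whether to move the item to the front.

Without paid transpositions, *an item can overtake another only by being requested*. We use this fact repeatedly.

## 3 Relative Worst Order Analysis

Let $A(I)$ be the cost of algorithm $A$ on $I$, or the expected cost if $A$ is randomized. Let $A_W(I)$ be the maximum of $A(I')$ over all orderings $I'$ of $I$. Following [5,6], put

$$c_u(A,B)=\inf\{c\mid \exists \beta\ \forall I: A_W(I)\le c\,B_W(I)+\beta\},$$
$$c_l(A,B)=\sup\{c\mid \exists \beta\ \forall I: A_W(I)\ge c\,B_W(I)-\beta\}.$$

The list is fixed, so $\beta$ may depend on $\ell$. The *relative worst order ratio* $\mathrm{WR}_{A,B}$ is $c_u(A,B)$ if $c_l(A,B)\ge1$, and it is $c_l(A,B)$ if $c_u(A,B)\le1$. If neither condition holds, the algorithms are *incomparable*. They *perform identically* if the ratio is one.

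Note that if $B_W(I)\to\infty$ and $A_W(I)/B_W(I)\to c$ along some family of sequences, then $c_l(A,B)\le c\le c_u(A,B)$.

## 4 Records

At any time, the *lead* of $a$ over $b$ is the number of requests to $a$ served so far minus the number of requests to $b$ served so far. We say that $a$ *holds a record* over $b$ if $a$ has been requested at least twice, and its lead over $b$ is positive and has never been larger than it is now.

A deterministic online algorithm without paid transpositions has the *record property* if $a$ is in front of $b$ whenever $a$ holds a record over $b$.

**Lemma 1.** *MTF, TS, and FC have the record property.*

*Proof.* Suppose that $a$ holds a record over $b$. For FC, it is enough that the lead is positive.

For MTF and TS, note that every suffix of the requests served contains at least as many $a$'s as $b$'s, since the lead has never been larger. Hence, $b$ has not been requested since the last request to $a$, and it has been requested at most once since the request to $a$ before that. Both algorithms therefore left $a$ in front of $b$ after the last request to $a$, and $b$ cannot have overtaken it since. ∎

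## 5 Worst Orderings

Let $n_a$ be the number of requests to $a$ in $I$. The quantity from the introduction does not depend on the order of $I$, and can be written as

$$M(I)=|I|+\sum_{(a,b):\,a\ne b}\min(n_a,n_b),\tag{1}$$

where the sum is over ordered pairs.

When an algorithm serves an ordering of $I$, let $P(a,b)$ be the number of requests to $a$ that find $b$ in front of $a$. The cost of that ordering is

$$|I|+\sum_{(a,b):\,a\ne b}P(a,b).\tag{2}$$

We compare (1) and (2) term by term.

**Lemma 2.** *If $A$ has the record property, then $A_W(I)\le M(I)+\ell^2$ for every $I$.*

*Proof.* Fix any ordering of $I$ and two items $a\neq b$. If $n_a\le n_b$, then $P(a,b)\le n_a=\min(n_a,n_b)$.

Suppose that $n_a>n_b$. The lead of $a$ over $b$ goes from $0$ to $n_a-n_b$ in unit steps. For each $j$ with $3\le j\le n_a-n_b$, consider the request that first raises the lead to $j$. It is a request to $a$, and just before it, $a$ holds a record over $b$ with lead $j-1\ge2$. So at least $n_a-n_b-2$ requests to $a$ find $b$ behind $a$, and $P(a,b)\le n_b+2$.

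At most $\binom{\ell}{2}$ ordered pairs have $n_a>n_b$, so (2) exceeds (1) by at most $\ell^2$. ∎

**Lemma 3.** *If $A$ has the record property, then $A_W(I)\ge M(I)-\ell^2$ for every $I$.*

*Proof.* Arrange $I$ in rounds. Round $k$ has one request to each item $a$ with $n_a\ge k$. These items are taken from back to front, according to $A$'s list at the start of the round.

Let $a\ne b$ both occur in round $k\ge2$. We claim that the request to $a$ finds $b$ in front of it.

- If $b$ comes later in the round, then $b$ was in front of $a$ when the round began, and $a$ has not been requested since.
- If $b$ comes earlier, then $b$ has been requested $k\ge2$ times and leads $a$ by one. This lead has never been larger, since every previous round contains each of the two items once. Thus, $b$ holds a record over $a$.

The two items share $\min(n_a,n_b)$ rounds, so $P(a,b)\ge\min(n_a,n_b)-1$. Now sum over the ordered pairs. ∎

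## 6 Algorithm Comparisons

### 6.1 Deterministic Algorithms

**Theorem 1.** *Any two algorithms with the record property perform identically according to the relative worst order ratio. In particular, MTF, TS, and FC do.*

*Proof.* By Lemmas 2 and 3, their worst order costs differ by at most $2\ell^2$ on every sequence. These costs are unbounded, so $c_l=c_u=1$. Lemma 1 gives the second statement. ∎

Next, we make TRANS pay for each term of (1), up to a constant.

**Lemma 4.** *For every $I$, $\mathrm{TRANS}_W(I)\ge M(I)-\ell^5$.*

*Proof.* Call $a$ *frequent* if $n_a\ge\ell^3$, and let $h$ be the number of frequent items. For each unordered pair $\{a,b\}$ of distinct frequent items, issue the following block.

1. Request every frequent item $\ell$ times in a row, beginning with $a$ and then $b$. Each such run brings its item to the front, so $a$ ends in position $h$ and $b$ in position $h-1$.
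2. Request $\langle a,b\rangle^m$, where $m=\big\lfloor(\min(n_a,n_b)-\ell^3)/(h-1)\big\rfloor$. The two items keep changing places, so each of these requests costs $h$.

There are enough requests for this. A frequent item $a$ is used at most $\ell\binom h2\le\ell^3$ times in first steps. It belongs to $h-1$ pairs, so it is used at most $n_a-\ell^3$ times in second steps. Append the unused requests to obtain an ordering of $I$.

Beyond the cost of one per request, the block for $\{a,b\}$ contributes at least

$$2m(h-1)\ \ge\ 2\big(\min(n_a,n_b)-\ell^3-\ell\big).$$

A pair containing an infrequent item has no block, but for such a pair the right-hand side is negative. Summing over all unordered pairs and using (1), the cost is at least $M(I)-\ell(\ell-1)(\ell^3+\ell)\ge M(I)-\ell^5$. ∎

**Theorem 2.** *If $A$ has the record property, in particular if $A$ is MTF, TS, or FC, then $\mathrm{WR}_{\mathrm{TRANS},A}=\ell/2$.*

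*Proof.* Lemmas 2 and 4 give $c_l(\mathrm{TRANS},A)\ge1$, so the ratio is defined and equals $c_u(\mathrm{TRANS},A)$. On $I=\langle a_\ell,a_{\ell-1}\rangle^m$, TRANS pays $2m\ell$, while $A_W(I)\le M(I)+\ell^2=4m+\ell^2$. Hence, the ratio is at least $\ell/2$. This completes the proof of the ranking in [9].

For the matching upper bound, take any sequence $I$ and any item $a$ with $n_a$ maximal. Put $R=|I|-n_a$. The terms of (1) involving $a$ show that $M(I)\ge|I|+2R$.

In any ordering of $I$, let $F$ be the number of requests that TRANS serves away from the front. Each such request to $a$ moves $a$ one step forward, and each of the $R$ requests to other items moves it at most one step back. So at most $R+\ell$ of them are to $a$, and $F\le2R+\ell$. Since also $F\le|I|$ and $\ell\ge2$, the cost is at most

$$|I|+(\ell-1)F\ \le\ \tfrac\ell2\big(|I|+F\big)\ \le\ \tfrac\ell2\big(M(I)+\ell\big).$$

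By Lemma 3, $c_u(\mathrm{TRANS},A)\le\ell/2$. ∎

### 6.2 Randomized Algorithms

Let $a=a_1$ and $b=a_2$. We request only these two items, so they remain in the first two positions. A request costs one, plus one more if it is a *miss*, meaning that its item is second.

The two-item calculations for BIT are of a standard kind [2,11], and those in Lemma 6 follow [9]. The saving lies in Lemma 5, where we bound RMTF on all orderings at once.

**Lemma 5.** *For $I=\langle b,a\rangle^n$, we have $\mathrm{RMTF}_W(I)\le\frac{10}3n+\frac13$ and $\mathrm{BIT}_W(I)\ge\frac72n-\frac94$.*

*Proof.* Fix any ordering, and let $p_t$ be the probability that RMTF misses on request $t$. After that request, its item is second with probability $p_t/2$. Thus, $p_{t+1}$ is either $p_t/2$ or $1-p_t/2$, and in both cases

$$p_{t+1}+p_t/2\le1.$$

Summing over $1\le t<2n$ gives $\frac32\sum_tp_t\le(2n-1)+\frac32$. So the expected number of misses is at most $(4n+1)/3$.

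Now run BIT on $I$ itself, and consider a request to $x$ preceded by $y,x,y$. Exactly one of the two requests to $y$ sends $y$ to the front. If it is the later one, then $x$ misses. If it is the earlier one, then $x$ misses exactly when the intervening request did not send $x$ to the front. The two bits are independent, so every request after the third misses with probability $\frac12+\frac14=\frac34$.

Adding $|I|=2n$ to both counts gives the bounds. ∎

**Lemma 6.** *For $I=\langle b,a,a,a,a\rangle^n$, we have $\mathrm{BIT}_W(I)\le\frac{54}8n$ and $\mathrm{RMTF}_W(I)\ge\frac{55}8n$.*

*Proof.* In any ordering, BIT misses on $b$ at most $n$ times. Charge each miss on $a$ to the latest request that sent $b$ to the front. A given request to $b$ does so with probability $\frac12$. It can then be charged only for the next two requests to $a$, and for the second only if the first leaves $a$ in place, which independently has probability $\frac12$. Its expected charge is thus at most $\frac34$, and the expected number of misses is at most $\frac74n$.

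Now run RMTF on $I$ itself. If $a$ is first with probability $p$ at the start of a repetition, then the expected number of misses in that repetition is

$$p+\big(1-\tfrac p2\big)\big(1+\tfrac12+\tfrac14+\tfrac18\big)=\tfrac{15}8+\tfrac p{16}\ge\tfrac{15}8.$$

Adding $|I|=5n$ to both counts gives the bounds. ∎

**Corollary 1.** *BIT and RMTF are incomparable.*

*Proof.* As $n\to\infty$, Lemmas 5 and 6 give $c_u(\mathrm{BIT},\mathrm{RMTF})\ge\frac{21}{20}>1$ and $c_l(\mathrm{BIT},\mathrm{RMTF})\le\frac{54}{55}<1$. ∎

## 7 Open Problems

For algorithms with the record property, the worst order cost is a sum over pairs of items, up to an additive constant. We leave open whether BIT and RMTF admit similar formulas on lists of arbitrary length. We have also not determined the exact values of $c_u(\mathrm{BIT},\mathrm{RMTF})$ and $c_l(\mathrm{BIT},\mathrm{RMTF})$.
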